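# Maximum entropy capacity control with dependent demand and unknown buy-up: convergence and optimal regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated two fare-class capacity control problem for a firm that sees only censored sales. Flights are i.i.d., the two integer demands may have any joint distribution, and each rejected low-fare customer independently buys up with a common unknown probability. Buy-ups cannot be told apart from other high-fare sales. We give a maximum entropy (ME) policy whose recommended protection level converges almost surely to the optimal one. Its regret over $T$ flights with $C$ seats is $O(C\sqrt T)$ uniformly over instances, and $O(\log T)$ on each fixed instance. Lower bounds, proved for fare ratio $1/2$ and even $C$, show that both orders are optimal. The convergence theorem of Eren and Maglaras (2010), for an earlier ME policy, assumes ample low-fare demand and no buy-up, and gives no rate.

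We also show that the common buy-up probability matters. If this probability varies across flights and may depend on the demands, the minimax regret is $C\min\{T^{3/5},\sqrt{CT}\}$ up to a logarithmic factor (for a known horizon, fare ratio $1/2$ and $C\ge16$).

**Keywords:** Revenue management, censored demand, buy-up, dependent demand, maximum entropy distributions, regret.

## 1. Introduction

An airline that protects seats for high-fare customers changes the data from which it forecasts their demand. Sales are capped by the seats on offer. In addition, some customers who are refused the low fare pay the high one, so recorded high-fare demand itself moves with the protection level. A forecast that ignores such feedback can drive the control to a poor level (Cooper et al. 2006).

Eren and Maglaras (2010) treat the first effect in Littlewood's two-class model. They uncensor sales with an ME distribution, and their Theorem 1 states that the resulting protection levels converge almost surely to the optimum. The theorem requires low-fare demand that always exceeds capacity, no buy-up, and a condition linking the demand probabilities to the assumed support size. They sketch an extension to random low-fare demand. They leave unproved an extension to buy-up in which the buy-up probability is known and buy-ups are observed.

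Their policy also never stops experimenting. Its limit set requires uncensored observations of the optimal level $L^*$ with positive frequency, and these arise only when more than $L^*$ seats are protected. When the optimum is unique, the revenue loss therefore grows linearly.

This paper removes those restrictions, allows arbitrary dependence between the two demands, and finds the optimal order of the revenue loss. The buy-up probability is unknown and buy-ups are not observed separately. We do this with a new ME policy, and make no claim about the original algorithm in the larger model.

**Background on maximum entropy forecasts:** An ME forecast maximizes $H(Q)=-\sum_xQ(x)\ln Q(x)$ over the distributions that satisfy constraints drawn from data. Linear constraints, including those relaxed by a tolerance, give a concave program (Dudík et al. 2007). Eren and Maglaras suggest such relaxations in their closing remarks. Our contribution lies in the choice of constraints and experiments. The guarantees hold for every forecast that meets the constraints, and entropy selects one of them.

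**Proposed solution:** With dependent demands, expected revenue can have several local maxima, so many protection levels must be compared. Estimating each one separately is too expensive. Two observations avoid this cost.

First, suppose the buy-up probability is known. The revenue difference between two levels $\ell$ seats apart then has an unbiased estimator of size $O(\ell)$ that uses only sales at those two levels. We chain such links and sample each in proportion to its length. This estimates all revenue differences on any candidate set, at the same order of cost as one direct comparison of its extremes.

Second, an incorrect buy-up probability biases every link in the same direction. One direct comparison of the two extremes bounds the total bias, and hence the bias of every partial chain. The buy-up probability never has to be identified.

The policy imposes these measurements on an ME forecast and discards the levels that the forecast rates poorly. Theorem 1 proves almost sure convergence, regret $O(C\sqrt T)$, and logarithmic regret on each instance, all for one policy that does not know the horizon. Theorem 2 gives lower bounds of the same orders. Theorem 3 shows that $C\sqrt T$ is unattainable when the buy-up probability can vary with a flight's demands.

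**Literature survey:** For independent demands without buy-up, van Ryzin and McGill (2000) and Kunnumkal and Topaloglu (2009) give convergent stochastic approximation methods. Huh et al. (2011) prove convergence of a Kaplan–Meier policy for the closely related newsvendor problem. For that problem, Huh and Rusmevichientong (2009) obtain square-root regret, using a lost-sales indicator when demand is discrete. Lugosi et al. (2017) obtain it up to logarithms without the indicator, even for adversarial demand. Besbes and Muharremoglu (2013) show that logarithmic regret is the optimal order for censored discrete demand under a separation condition. Agarwal et al. (2023) obtain regret $O(nC^2\sqrt{CT\log(CT)})$ for $n$ independent fare classes, and Han et al. (2026) obtain near-optimal regret for multi-period inventory control with independent censored demands. None of these models has buy-up.

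Brumelle et al. (1990) extend Littlewood's rule to buy-up and to monotonically associated demands, with known distributions. Cooper and Li (2012) study booking limits under a misspecified buy-up model. The closest learning model is that of Luo et al. (2023), who treat unknown demands and an unknown buy-up probability in a Bayesian framework. Chen and Chao (2020) learn substitution probabilities among separately stocked products by comparing sales across inventory levels.

To our knowledge, the best distribution-free guarantees previously available for our model come from generic bandit methods. They are $O(C^{3/2}\sqrt T)$ (Audibert and Bubeck 2009) and, up to logarithms, $O(CT^{2/3})$ (Kleinberg 2004). Theorem 1 improves on both.

Several of our tools are borrowed. Elimination with horizon-dependent confidence levels follows Auer and Ortner (2010) and Audibert and Bubeck (2009). Estimating reward differences between neighboring actions is familiar from partial monitoring (Bartók et al. 2014). The secant test in Theorem 3 adapts Simchowitz et al. (2018), and the exponent $3/5$ also arises from hidden smooth bumps in multimodal pricing (Wang et al. 2021).

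## 2. Two fare classes with dependent demand and buy-up

### 2.1 The static benchmark

A flight has $C\ge1$ seats and fares $p_1>p_2>0$. We measure money in units of $p_1$, so $p_1=1$, and write $\gamma=1-p_2$. Protecting $L$ seats is equivalent to setting the low-fare booking limit $b=C-L\in\mathcal B:=\{0,\dots,C\}$.

Low-fare demand $D_2$ arrives before high-fare demand $D_1$. If the $i$th low-fare customer is rejected, she requests the high fare when $B_i=1$ and leaves when $B_i=0$. Sales and empty seats are

$$
S_2(b)=\min(D_2,b),\qquad S_1(b)=\min\Big(C-S_2(b),\;D_1+\sum_{i=b+1}^{D_2}B_i\Big),\qquad V(b)=C-S_1(b)-S_2(b).
$$

Empty sums are zero. Equivalently,

$$
V(b)=\tilde V(b)^+,\qquad \tilde V(b)=C-D_1-D_2+\sum_{i=b+1}^{D_2}(1-B_i). \tag{1}
$$

With $v(b)=\mathbb EV(b)$ and $u(b)=\mathbb ES_2(b)$, expected revenue is

$$
r(b)=C-v(b)-\gamma u(b). \tag{2}
$$

The increments of $v$ lie in $[-1,0]$ and those of $u$ lie in $[0,1]$. Hence $r$ is 1-Lipschitz.

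Let $\mathcal B^*$ be the set of maximizers of $r$, and let $L^*=C-\max\mathcal B^*$ be the smallest optimal protection level. Write $\delta(b)=\max r-r(b)\le C$ for the *gap* of $b$, and $\Delta$ for the smallest positive gap.

Suppose there is no buy-up, the demands are independent, and $\mathbb P(D_2\ge C)>0$. Then $r(b)-r(b-1)=\mathbb P(D_2\ge b)[F_1(C-b)-\gamma]$, where $F_1$ is the distribution function of $D_1$. In this case $L^*$ is Littlewood's level $\inf\{L:F_1(L)\ge\gamma\}$, capped at $C$.

### 2.2 The repeated problem

Before flight $t=1,2,\dots$ the firm chooses a limit $b^t$ from its past observations. Afterwards it sees only the two sales figures, or equivalently $(S_2,V)$. We assume the following.

**Assumption 1:** Flights are i.i.d. The pair $(D_1,D_2)$ has an arbitrary unknown distribution $P$ on $\mathbb Z_+^2$.

**Assumption 2:** The $B_i$ are i.i.d. Bernoulli variables, independent of $(D_1,D_2)$, with unknown mean $\alpha\in[0,1]$.

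The regret of a policy is its expected revenue shortfall against $L^*$:

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\delta(b^t).
$$

As in Eren and Maglaras (2010), a policy maintains a recommended level $L^t$ and may implement other levels in order to learn. Regret is charged on the implemented levels.

**Problem formulation:** Find a policy, depending only on $C$ and $\gamma$, for which $L^t\to L^*$ almost surely and $\mathcal R_T$ has the smallest possible order.

We may take $P$ to be supported on $\mathcal B^2$. To see this, replace the demands by

$$
D_2'=\min(D_2,C),\qquad D_1'=\min\Big(C,\;D_1+\sum_{i=C+1}^{D_2}B_i\Big).
$$

Sales are unchanged at every limit, and $(D_1',D_2')$ is independent of $B_1,\dots,B_C$. We use this reduction in §§3–4.

## 3. Proposed policy based on maximum entropy forecasts

A *forecast* is a pair $(Q,a)$, where $Q$ is a distribution on $\mathcal B^2$ and $a\in[0,1]$ is a buy-up probability. Write $v_{Q,a}$, $u_Q$ and $r_{Q,a}$ for the functions in (2) under this forecast. For fixed $a$, their values are linear in $Q$.

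For limits $b<b'$ and integers $0\le x\le b'$, $y\ge0$, define

$$
\psi_a^{b,b'}(x,y)=\mathbb E\min(y,\;b'-b-Z),\qquad Z\sim\mathrm{Bin}\big((x-b)^+,\,1-a\big). \tag{3}
$$

The policy is built from *rounds*. A round takes a nonempty candidate set $A\subseteq\mathcal B$ and positive integers $s$ and $\lambda$, which set its scale and confidence. Put $h=C2^{-s}$ and $m=\lambda4^s$.

**Round $(A,s,\lambda)$**

1. Let $b_1=\min A$ and $b_{i+1}=\min\{b\in A:b>b_i+h\}$, for as long as this set is nonempty. This gives $b_1<\dots<b_K$. For $i<K$, put $\ell_i=b_{i+1}-b_i$ and $m_i=\lceil m\ell_i/C\rceil$.

2. For each $i<K$, run $m_i$ new flights at $b_i$ and record their empty seats $V_{iq}$. Run $m_i$ new flights at $b_{i+1}$ and record their low-fare sales and empty seats $(S'_{iq},V'_{iq})$. For $k\le K$, define
$$
G_k(a)=\sum_{i<k}\frac1{m_i}\sum_{q=1}^{m_i}\Big[\min(V_{iq},\ell_i)-\psi_a^{b_i,b_{i+1}}(S'_{iq},V'_{iq})\Big],\qquad
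U_k=\sum_{i<k}\frac1{m_i}\sum_{q=1}^{m_i}(S'_{iq}-b_i)^+ .
$$

3. Run $m$ new flights at $b_1$ and $m$ new flights at $b_K$. Let $W$ be the average number of empty seats in the first group minus that in the second.

4. Maximize $H(Q)$ over forecasts with $a\in\{0,2^{-s},2\cdot2^{-s},\dots,1\}$, subject to
$$
|v_{Q,a}(b_1)-v_{Q,a}(b_k)-G_k(a)|\le2h\quad(k\le K), \tag{4}
$$
$$
|v_{Q,a}(b_1)-v_{Q,a}(b_K)-W|\le2h, \tag{5}
$$
$$
|u_Q(b_k)-u_Q(b_1)-U_k|\le h\quad(k\le K). \tag{6}
$$
If no forecast is feasible, take $Q$ uniform and $a=0$. Let $\hat r$ be the revenue function of the chosen forecast.

5. Return $A'=\{b\in A:\hat r(b)\ge\max_A\hat r-26h\}$.

Step 4 consists of $2^s+1$ concave programs with linear constraints. Since $K-1<2^s\le m$ and $\sum_i\ell_i\le C$, a round uses between $2m$ and $6m$ flights.

**Algorithm 1: Maximum entropy capacity control with buy-up**

Start with recommended level $0$. In each epoch $j=1,2,\dots$, do the following.

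1. Set $A_{j,0}=\mathcal B$.
2. If $j$ is not a power of two, let $J$ be the largest power of two below $j$. For $s\le J/2$, copy $A_{j,s}=A_{J,s}$ without running any flights.
3. For the remaining $s\le j$, in increasing order, let $A_{j,s}$ be the output of Round $(A_{j,s-1},\,s,\,18(j-s+1))$.
4. Update the recommended level to $C-\max A_{j,\lfloor j/2\rfloor}$.

Restarting lets the policy recover from a wrong elimination. Copying keeps it from paying for the coarse comparisons in every epoch.

## 4. Convergence and regret analysis

Throughout, $c$ denotes an absolute constant whose value may change between occurrences. We have not optimized constants.

### 4.1 Preliminaries

The following lemmas are proved in Appendix B. The first is the link identity.

**Lemma 1** *Under Assumptions 1 and 2, for $b<b'$ in $\mathcal B$ and $\ell=b'-b$,*
$$
v(b)-v(b')=\mathbb E\min(V(b),\ell)-\mathbb E\,\psi_\alpha^{b,b'}\big(S_2(b'),V(b')\big),\qquad u(b')-u(b)=\mathbb E(S_2(b')-b)^+ .
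$$

**Lemma 2** *The quantity $\psi_a^{b,b'}(x,y)$ lies in $[0,b'-b]$, and is nondecreasing and $(b'-b)$-Lipschitz in $a$. The functions $G_k(a)$ and $v_{Q,a}(b)-v_{Q,a}(b')$ are $C$-Lipschitz in $a$.*

Call a round *accurate* if, for every $k\le K$,

$$
|G_k(\alpha)-v(b_1)+v(b_k)|\le h,\qquad |U_k-u(b_k)+u(b_1)|\le h,\qquad |W-v(b_1)+v(b_K)|\le h. \tag{7}
$$

**Lemma 3** *Conditionally on the history before it, a round is accurate with probability at least $1-6e^{-\lambda/2}$.*

The bound does not depend on the number or the positions of the candidates.

### 4.2 Analysis of the forecast

Condition (7) concerns only the true $\alpha$. The next result shows that it controls every feasible forecast, whatever that forecast's buy-up probability.

**Proposition 1** *In an accurate round, (4)–(6) is feasible, and every feasible forecast satisfies*
$$
\big|[\hat r(b)-\hat r(b')]-[r(b)-r(b')]\big|\le26h\qquad(b,b'\in A). \tag{8}
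$$
*Consequently $A'$ contains every maximizer of $r$ on $A$, and every $b\in A'$ satisfies $r(b)\ge\max_Ar-52h$.*

**Proof:** Take $Q=P$ and let $a$ be a grid point nearest to $\alpha$, so that $C|a-\alpha|\le h/2$. By Lemma 2 and (7), the left sides of (4), (5) and (6) are at most $2h$, $3h/2$ and $h$. This proves feasibility.

Now let $(Q,a)$ be any feasible forecast. Constraints (4) and (5) give $|G_K(a)-W|\le4h$, while (7) gives $|G_K(\alpha)-W|\le2h$. Therefore $|G_K(a)-G_K(\alpha)|\le6h$.

By the monotonicity in Lemma 2, all terms in the sum $G_K(a)-G_K(\alpha)$ have the same sign. Every partial sum is thus bounded by the total:

$$
|G_k(a)-G_k(\alpha)|\le6h\qquad(k\le K).
$$

Combining this with (4) and (7), the forecast error in $v(b_1)-v(b_k)$ is at most $2h+6h+h=9h$. By (6) and (7), the error in $u(b_k)-u(b_1)$ is at most $2h$. So $e=\hat r-r$ satisfies $|e(b_k)-e(b_1)|\le11h$.

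Every $b\in A$ lies within $h$ of some $b_k$, and both $\hat r$ and $r$ are 1-Lipschitz. Hence $|e(b)-e(b_1)|\le13h$ on $A$, which gives (8). The last two claims follow from (8) and the threshold in Step 5. $\square$

### 4.3 Proof of convergence and of the regret bounds

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 1 has the following properties for every $C$, $\gamma$, $P$ and $\alpha$.*

*(i) $L^t\to L^*$ almost surely.*

*(ii) $\mathcal R_T\le c\,C\sqrt T$ for every $T\ge1$.*

*(iii) If some limit is suboptimal, then for every $T\ge1$,*
$$
\mathcal R_T\le c\,\frac{C^2}{\Delta}\Big(\ln T+\ln^2\frac{2C}{\Delta}\Big).
$$
*Moreover, the number $N_T$ of suboptimal limits implemented in the first $T$ flights satisfies $\limsup_T N_T/\ln T\le c\,(C/\Delta)^2$ almost surely.*

**Proof:** *Epoch lengths.* A round of scale $s$ run in epoch $j$ uses at most $108(j-s+1)4^s$ flights. Summing over $s$, the epoch uses at most $192\cdot4^j$ flights. It uses at least $4^j$, because the round of scale $j$ is always run. Let $n$ be the least positive integer with $4^n\ge T$. The first $T$ flights lie in epochs $1,\dots,n$, and $2^n\le2\sqrt T$.

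*Failure probabilities.* The round that produced $A_{j,s}$ had $\lambda\ge6(j-s+1)$. This is immediate if it was run in epoch $j$. If it was copied, then $j<2J$ and $s\le J/2$, so $3(J-s+1)\ge j-s+1$.

Let $\sigma_j$ be the least $s\le j$ for which the round producing $A_{j,s}$ was inaccurate, with $\sigma_j=\infty$ if there is none. Lemma 3 gives

$$
\mathbb P(\sigma_j=s)\le6e^{-3(j-s+1)}\le16^{\,s-j}. \tag{9}
$$

By induction and Proposition 1,

$$
\mathcal B^*\subseteq A_{j,s}\subseteq\{b:\delta(b)\le52C2^{-s}\}\qquad(0\le s\le j,\ s<\sigma_j). \tag{10}
$$

The round of scale $s$ uses limits in $A_{j,s-1}$, and the sets are nested. Each of its flights therefore has gap at most

$$
104\,C\,2^{-\min(s,\sigma_j)}. \tag{11}
$$

*Part (i).* Let $s^*$ be the least integer with $52C2^{-s^*}<\Delta$. Then $2\le 2^{s^*}\le104C/\Delta$. If every limit is optimal, put $s^*=0$ instead. By (10), $A_{j,s}=\mathcal B^*$ whenever $s^*\le s\le j$ and $s<\sigma_j$.

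By (9), $\mathbb P(\sigma_j\le j/2)\le2\cdot4^{-j}$. The Borel–Cantelli lemma shows that, almost surely, $\sigma_j>j/2\ge s^*$ for all large $j$. For these $j$ we have $A_{j,\lfloor j/2\rfloor}=\mathcal B^*$, and the recommended level is $L^*$.

*Part (ii).* Let $Y_j$ be the sum of the gaps over epoch $j$. By (9) and (11),

$$
\mathbb EY_j\le cC\sum_{s\le j}(j-s+1)2^s+cC\,4^j\sum_{s\le j}2^{-s}16^{\,s-j}\le cC2^j. \tag{12}
$$

Gaps are nonnegative, so $\mathcal R_T\le\sum_{j\le n}\mathbb EY_j\le cC\sqrt T$.

*Part (iii).* By (12), the epochs $j<s^*$ contribute at most $cC2^{s^*}$ in total. For $j\ge s^*$, let $I_j=1$ if epoch $j$ runs a round of scale at most $s^*$, and $I_j=0$ otherwise. When $\sigma_j>s^*$, the rounds of scale above $s^*$ use only optimal limits. Hence (9) and (11) give

$$
\mathbb EY_j\le cC\,I_j\,j\sum_{s\le s^*}2^s+cC\,4^j\sum_{s\le s^*}2^{-s}16^{\,s-j}\le cC\big(I_j\,j\,2^{s^*}+4^{-j}8^{s^*}\big).
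$$

If $j\ge4s^*$ is not a power of two, then $J/2>j/4\ge s^*$ and so $I_j=0$. Thus $\sum_{j\le n}I_j\,j\le8(s^*)^2+2n$. Also $\sum_{j\ge s^*}4^{-j}8^{s^*}\le c2^{s^*}$. It follows that

$$
\mathcal R_T\le cC2^{s^*}\big(n+(s^*)^2\big),
$$

which is the stated bound.

Finally, almost surely $\sigma_j>s^*$ for all large $j$. From some epoch on, suboptimal limits are therefore used only when $j$ is a power of two, and only at scales $s\le s^*$. Each such epoch has at most $144j4^{s^*}$ of these flights. So $N_T$ is at most $288\,n4^{s^*}$ plus a finite random variable that does not depend on $T$. $\square$

In the setting of Eren and Maglaras, part (i) gives convergence to Littlewood's level without any condition on $F_1$. Part (iii) reduces the number of flights spent experimenting from linear to logarithmic.

## 5. Extensions

The proofs for this section are in Appendix B.

### 5.1 Optimality of the regret bounds

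Call a policy *consistent* if $\mathcal R_T=o(T^\epsilon)$ for every $\epsilon>0$ on every instance satisfying Assumptions 1 and 2.

**Theorem 2** *Let $\gamma=1/2$ and let $C$ be even.*

*(i) For every policy and every $T$, some instance with $\alpha=0$ has $\mathcal R_T\ge C\sqrt T/100$.*

*(ii) For every $\Delta\in(0,1/8]$, there is an instance with $\alpha=0$ and smallest positive gap $\Delta$ on which every consistent policy has*
$$
\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\ge\frac{C^2}{45\Delta}.
$$

The order in (i) is already necessary in the newsvendor problem. Thus arbitrary dependence and hidden buy-up together do not raise the minimax order. Part (ii) shows that the coefficient $C^2/\Delta$ in Theorem 1 is sharp, up to a constant, as a function of $C$ and $\Delta$. It does not say that the coefficient is best on every instance.

### 5.2 Buy-up probabilities that vary across flights

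We now replace Assumption 2 by a weaker one.

**Assumption 2′:** Each flight draws $(D_1,D_2,\Theta)$ from an arbitrary unknown distribution on $\mathbb Z_+^2\times[0,1]$. Given this triple, the $B_i$ are i.i.d. Bernoulli with mean $\Theta$. The firm does not observe $\Theta$.

**Theorem 3** *Suppose Assumptions 1 and 2′ hold.*

*(i) For every $C$, $\gamma$ and $T$, there is a policy that knows $T$ and, on every instance, has*
$$
\mathcal R_T\le c\,C\min\big\{T^{3/5}\ln^{2/5}(2T),\ \sqrt{CT}\big\}.
$$

*(ii) There is an absolute constant $c_0>0$ with the following property. If $\gamma=1/2$ and $C\ge16$, then for every policy and every $T$, some instance has*
$$
\mathcal R_T\ge c_0\,C\min\big\{T^{3/5},\ \sqrt{CT}\big\}.
$$

For $T\le C^5$ the minimax exponent of $T$ rises from $1/2$ to $3/5$. For longer horizons, treating the limits as unrelated bandit arms is optimal in order, and costs a factor $\sqrt C$ more than under Assumption 2.

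## 6. Concluding remarks

With a common buy-up probability, censored sales suffice to learn the best protection level at the optimal rate, even when the demands are dependent and buy-ups are hidden. The forecast has to reproduce only two kinds of measurement: local differences between neighboring candidates, and one comparison of the extremes. Monotonicity in the buy-up probability makes these enough.

Our constants are large, and we have not tested the policy numerically. We leave open the case of more than two fare classes and the logarithmic factor in Theorem 3.

## A. Standard results used in the proofs

**(A1) Hoeffding (1963), maximal form.** If $X_1,\dots,X_N$ are independent and $X_i$ lies in an interval of length $w_i$, then
$$
\mathbb P\Big(\max_{k\le N}\Big|\sum_{i\le k}(X_i-\mathbb EX_i)\Big|>x\Big)\le2\exp\Big(-2x^2\Big/\sum_iw_i^2\Big).
$$

**(A2) Massart (1990).** The empirical distribution function of $m$ i.i.d. samples satisfies $\mathbb P(\sup|\hat F-F|>x)\le2e^{-2mx^2}$.

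**(A3) Information inequalities** (Lattimore and Szepesvári 2020, Chapters 14–15). Fix a policy and two instances. The Kullback–Leibler divergence between the laws of the $T$-flight history is $\sum_b\mathbb E[T_b]\,\mathrm{KL}_b$. Here $T_b$ counts the flights at $b$, the expectation is under the first instance, and $\mathrm{KL}_b$ is the divergence between the one-flight observation laws at $b$.

Divergence cannot increase under a map, and $\mathrm{KL}(\mu\|\nu)\le\sum_x(\mu_x-\nu_x)^2/\nu_x$. For every event $E$,
$$
|\mu(E)-\nu(E)|\le\sqrt{\mathrm{KL}(\mu\|\nu)/2},\qquad \mu(E)+\nu(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mu\|\nu)}.
$$
These are the Pinsker and Bretagnolle–Huber inequalities.

**(A4) Audibert and Bubeck (2009).** With $N$ arms, i.i.d. rewards in $[0,1]$ and known horizon $T$, the MOSS policy has regret at most $c\sqrt{NT}$.

## B. Proofs

**Proof of Lemma 1:** By (1), $\tilde V(b)=\tilde V(b')+Z$, where
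$$
Z=\sum_{i=b+1}^{S_2(b')}(1-B_i)\in[0,\ell].
$$
Since $\ell\ge0$ and $\ell-Z\ge0$,
$$
V(b)-\min(V(b),\ell)=(\tilde V(b)-\ell)^+=\big(\tilde V(b')-(\ell-Z)\big)^+=V(b')-\min(V(b'),\ell-Z).
$$
The pair $(S_2(b'),V(b'))$ is a function of $D_1$, $D_2$ and the $B_i$ with $i>b'$. Given these variables, $Z$ has the law $\mathrm{Bin}((S_2(b')-b)^+,1-\alpha)$. Taking expectations proves the first identity. The second follows from $\min(D_2,b')-\min(D_2,b)=(S_2(b')-b)^+$. $\square$

**Proof of Lemma 2:** Couple all buy-up probabilities by setting $B_i=\mathbf 1\{\xi_i\le a\}$, with $\xi_i$ i.i.d. uniform on $[0,1]$. Raising $a$ to $a'$ turns each $B_i$ from 0 to 1 with probability $a'-a$.

The variable $Z$ in (3) is a sum of at most $b'-b$ terms $1-B_i$. This gives the claims about $\psi$. The claim about $G_k$ follows because $\sum_i\ell_i\le C$.

For $Q$ supported on $\mathcal B^2$, at most $C$ indicators enter (1). Thus $v_{Q,a}(b)-v_{Q,a'}(b)\in[0,C(a'-a)]$ for every $b$. Two numbers in this interval differ by at most $C(a'-a)$. $\square$

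**Proof of Lemma 3:** Given the past, the design of the round is fixed and its flights are independent. By Lemma 1, the $G_k(\alpha)$ are partial sums of one sequence of independent terms, and $\mathbb EG_k(\alpha)=v(b_1)-v(b_k)$. Link $i$ contributes $m_i$ terms, each in $[-\ell_i/m_i,\ell_i/m_i]$. The sum of the squared ranges is
$$
\sum_i\frac{4\ell_i^2}{m_i}\le\frac{4C}{m}\sum_i\ell_i\le\frac{4C^2}{m}.
$$
The same bound holds for the $U_k$, whose means are $u(b_k)-u(b_1)$. It also holds for $W$, written as a sum of $m$ paired differences in $[-C/m,C/m]$. Since $h^2m/C^2=\lambda$, (A1) shows that each of the three conditions in (7) fails with probability at most $2e^{-\lambda/2}$. $\square$

**Proof of Theorem 2:** Take $\alpha=0$. For $|\eta|\le1/16$, let $P_\eta$ give $(D_1,D_2)$ the values $(C,C/2)$, $(0,C)$ and $(C,C)$ with probabilities $1/2$, $3/8+\eta$ and $1/8-\eta$. The three outcomes yield revenues $C-\frac12\min(b,C/2)$, $b/2$ and $C-b/2$. Hence
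$$
r(b)=\text{constant}+\eta b+\tfrac18|b-C/2|.
$$
For $\eta>0$, the unique optimum is $b=C$ under $P_\eta$ and $b=0$ under $P_{-\eta}$. Also,
$$
\mathrm{KL}(P_\eta\|P_{-\eta})\le4\eta^2\Big(\frac1{3/8-\eta}+\frac1{1/8+\eta}\Big)\le45\eta^2 .
$$

(i) Put $\eta=1/(16\sqrt T)$, and let $N$ count the flights with $b\le C/2$. Each of these has gap at least $\eta C/2$ under $P_\eta$. Each other flight has gap at least $\eta C/2$ under $P_{-\eta}$. By (A3), the two history laws are within total variation distance $0.3$. The two regrets therefore sum to at least
$$
\frac{\eta C}{2}\big(\mathbb E_\eta N+T-\mathbb E_{-\eta}N\big)\ge0.35\,\eta CT>\frac{C\sqrt T}{50}.
$$

(ii) We use the change-of-measure argument of Lai and Robbins (1985). Put $\eta=\Delta/C$. Under $P_\eta$, the limit $0$ has gap $\Delta$ and every interior limit has gap above $1/8$. Under $P_{-\eta}$, the limit $C$ has gap $\Delta$.

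At $b=C$ the last two demand outcomes produce the same sales, so $\mathrm{KL}_C=0$. Let $N$ now count the flights with $b\ne C$. By (A3) and Markov's inequality,
$$
\tfrac12e^{-45\eta^2\mathbb E_\eta N}\le\mathbb P_\eta(N\ge T/2)+\mathbb P_{-\eta}(N<T/2)\le\frac{2\big(\mathcal R_T(P_\eta)+\mathcal R_T(P_{-\eta})\big)}{T\Delta}.
$$
For a consistent policy the right side is $o(T^{\epsilon-1})$ for every $\epsilon>0$. Thus $\liminf\mathbb E_\eta N/\ln T\ge1/(45\eta^2)$. The claim follows from $\mathcal R_T(P_\eta)\ge\Delta\,\mathbb E_\eta N$. $\square$

**Proof of Theorem 3(i):** Revenue per flight lies in $[0,C]$, so (A4) gives the bound $cC\sqrt{CT}$. It suffices to construct a second policy that attains the other bound.

*Convexity.* Given $(D_1,D_2,\Theta)$, the variable $B_b$ is independent of $\tilde V(b)$. So (1) gives
$$
v(b-1)-v(b)=\mathbb E\big[(1-\Theta)\mathbf 1\{D_2\ge b,\ \tilde V(b)\ge0\}\big].
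$$
These events decrease in $b$. The linear interpolation of $v$ is therefore convex, with slopes in $[-1,0]$.

*The policy.* Put $\lambda=\ln(2T)$ and start with $A=\mathcal B$. In stage $s=1,2,\dots$, let $h=C2^{-s}$. To *probe* a limit is to run $\lceil\lambda4^s\rceil$ new flights there and average their empty seats. A limit is probed at most once per stage.

First probe $\min A$ and $\max A$. From the flights at $\max A$, estimate $u(b)$ for each $b\in A$ by the average of $\min(S_2,b)$. Then process the interval $[\min A,\max A]$ as follows.

- If $[x,y]$ contains at most two points of $A$, use their probes as estimates of $v$ and stop.
- Otherwise probe $z_-$ and $z_+$, the points of $A$ nearest to $(x+y)/2$ weakly below and weakly above it.
- If the chord through the probes at $x$ and $y$ exceeds both new probes by at most $3h$, accept it as the estimate of $v$ on $A\cap[x,y]$.
- If not, split: process $[x,z_-]$ and $[z_+,y]$.

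Finally estimate $r$ by (2), and retain the candidates within $24h$ of the best estimate.

*Accuracy.* By (A1), (A2) and $u(b)=\sum_{i=1}^b\mathbb P(D_2\ge i)$, the first $T$ probes and their estimates of $u$ all have error at most $h$, except on an event of probability at most $4Te^{-2\lambda}=1/T$. That event contributes at most $C$ to the regret. We work on its complement.

Let $\varphi$ be the true chord on $[x,y]$ minus $v$. It is concave and vanishes at both endpoints. Acceptance implies $\varphi(z_\pm)\le5h$. For $z\in[x,z_-]$, concavity gives
$$
\varphi(z_-)\ge\frac{y-z_-}{y-z}\,\varphi(z)\ge\tfrac12\varphi(z),
$$
and the same holds symmetrically on $[z_+,y]$. So $\varphi\le10h$ on $A\cap[x,y]$. The errors in $v$ and $r$ are then at most $11h$ and $12h$. By induction, optimal limits are never discarded, and each flight in stage $s$ has gap at most $96C2^{-s}$.

*Number of probes.* An interval at recursion depth $d$ has length at most $C2^{-d}$. If it is split, then $\varphi>h$ somewhere in it, so the slope of $v$ increases by more than $2^{d-s}$ within its interior. Intervals at one depth have disjoint interiors, and the total increase in slope is at most 1. There are thus at most $\min(2^d,2^{s-d})$ splits at depth $d$, and at most $4\cdot2^{s/2}$ in all. Stage $s$ uses at most $20\cdot2^{s/2}$ probes, and hence at most $40\lambda2^{5s/2}$ flights.

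With $s_0=\lceil\frac25\log_2(T/\lambda)\rceil$, we conclude that
$$
\mathcal R_T\le C+cC\lambda\sum_{s\le s_0}2^{3s/2}+96\,CT\,2^{-s_0}\le cC\,T^{3/5}\lambda^{2/5}.\qquad\square
$$

**Proof of Theorem 3(ii):** We construct instances whose sales laws differ from a baseline only within a narrow window of limits.

*The baseline.* Let $n=\lfloor C/4\rfloor\ge4$. Take $D_2$ uniform on $\{1,\dots,2n\}$ and, independently, $X=C-D_1$ uniform on $\{2n+1,\dots,4n\}$. Let $\Theta\in\{0,1\}$, with
$$
\mathbb P(\Theta=0\mid D_2=d,\,X=x)=\tfrac12+\rho(d,x).
$$
Then $V(b)=X-\min(D_2,b)$ if $\Theta=0$, and $V(b)=X-D_2$ if $\Theta=1$. The baseline, instance 0, has $\rho=0$. For it, $v(b)=\mathbb EX-\frac12\mathbb ED_2-\frac12u(b)$, so $r$ equals a constant $r_0$.

*The alternatives.* Put
$$
w=\max\{1,\lfloor nT^{-1/5}/4\rfloor\},\qquad M=\Big\lfloor\frac n{2w}\Big\rfloor,\qquad \kappa=\tfrac1{28}\min\{1,(n/w)^{5/2}T^{-1/2}\}.
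$$
Since $w\le n/4$, we have $M\ge\max\{2,n/(4w)\}$. For $i=1,\dots,M$, let $d_i=1+(2i-1)w$. The windows $\{b\in\mathbb Z:|b-d_i|<w\}$ are disjoint subsets of $\{1,\dots,n\}$. For instance $i$, define
$$
\phi(d)=\kappa w^2\cos^2\Big(\frac{\pi(d-d_i)}{2w}\Big)\mathbf 1\{|d-d_i|<w\},\qquad \chi(x)=\Big(1-\frac{|x-3n|}{n}\Big)^+,
$$
$$
\rho(d,x)=[\phi(d)-\phi(d-1)]\,\chi(x-1)-[\phi(d+1)-\phi(d)]\,\chi(x).
$$
The function $\rho$ vanishes outside the support of $(D_2,X)$. The first and second differences of $\phi$ are at most $\kappa\pi w/2$ and $\kappa\pi^2/2$ in absolute value, and those of first order for $\chi$ are at most $1/n$. Hence $|\rho|\le7\kappa\le1/4$, and the instance is well defined.

*The observation laws.* At limit $b$, the value of $\Theta$ matters only when $D_2>b$. So only the probabilities $\mathbb P(S_2=b,V=y)$ can differ from the baseline, and they change by
$$
\frac1{4n^2}\sum_{d>b}\big[\rho(d,y+b)-\rho(d,y+d)\big].
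$$
Both sums telescope:
$$
\sum_{d>b}\rho(d,y+b)=\phi(b+1)\chi(y+b)-\phi(b)\chi(y+b-1),
$$
$$
\sum_{d>b}\rho(d,y+d)=[\phi(b+1)-\phi(b)]\,\chi(y+b).
$$
The change is therefore
$$
\frac{\phi(b)}{4n^2}\big[\chi(y+b)-\chi(y+b-1)\big]. \tag{13}
$$
Multiply (13) by $y$, sum over $y$, and use $\sum_x\chi(x)=n$. This shows that $v(b)$ falls by $\phi(b)/(4n)$, so
$$
r(b)=r_0+\frac{\phi(b)}{4n}.
$$
Every limit outside window $i$ thus has gap $\kappa w^2/(4n)$, and by (13) it has the baseline observation law.

Inside the window, (13) is nonzero only for the $2n$ values of $y$ with $2n<y+b\le4n$, and its size is at most $\kappa w^2/(4n^3)$. For these $y$,
$$
\mathbb P_i(S_2=b,V=y)\ge\mathbb P_i(D_2>b,\ X=y+b,\ \Theta=0)\ge\frac1{16n}.
$$
By (A3), the divergence from the baseline to instance $i$ at such a limit is at most $2\kappa^2(w/n)^4$.

*The regret.* Let $N_i$ count the flights in window $i$. Some $i$ has $\mathbb E_0N_i\le T/M\le T/2$. For this $i$, the divergence between the history laws is at most
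$$
2\kappa^2(w/n)^4\,T/M\le8\kappa^2T(w/n)^5<1/32.
$$
Pinsker's inequality gives $\mathbb E_iN_i\le5T/8$. On instance $i$, therefore,
$$
\mathcal R_T\ge\frac{3T}{8}\cdot\frac{\kappa w^2}{4n}=\frac3{896}\min\Big\{\frac{Tw^2}{n},\ n^{3/2}\sqrt{T/w}\Big\}.
$$
Since $w\ge nT^{-1/5}/8$, the first term in the minimum is at least $nT^{3/5}/64$. The second equals $n\sqrt{nT}$ if $w=1$, and is at least $2nT^{3/5}$ otherwise. As $n\ge C/5$, the claim follows. $\square$

## References

A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *Proceedings of COLT*, 2009.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

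O. Besbes and A. Muharremoglu. On implications of demand censoring in the newsvendor problem. *Management Science*, 59(6), 2013.

S. L. Brumelle, J. I. McGill, T. H. Oum, K. Sawaki, and M. W. Tretheway. Allocation of airline seats between stochastically dependent demands. *Transportation Science*, 24(3):183–192, 1990.

B. Chen and X. Chao. Dynamic inventory control with stockout substitution and demand learning. *Management Science*, 66(11), 2020.

W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt. Models of the spiral-down effect in revenue management. *Operations Research*, 54(5):968–987, 2006.

W. L. Cooper and L. Li. On the use of buy up as a model of customer choice in revenue management. *Production and Operations Management*, 21(5):833–850, 2012.

M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8, 2007.

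S. Eren and C. Maglaras. A maximum entropy joint demand estimation and capacity control policy. Working Paper 2010-3, Center for Pricing and Revenue Management, Columbia University, 2010.

Y. Han, X. Fan, J. Zhang, and Z. Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

W. T. Huh, R. Levi, P. Rusmevichientong, and J. B. Orlin. Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 59(4), 2011.

W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34(1), 2009.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *Advances in Neural Information Processing Systems*, 2004.

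S. Kunnumkal and H. Topaloglu. A stochastic approximation method for the single-leg revenue management problem with discrete demand distributions. *Mathematical Methods of Operations Research*, 70, 2009.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

G. Lugosi, M. G. Markakis, and G. Neu. On the hardness of inventory management with censored demand data. arXiv:1710.05739, 2017.

Z. Luo, P. Guo, and Y. Wang. Manage inventories with learning on demands and buy-up substitution probability. *Manufacturing & Service Operations Management*, 25(2):563–580, 2023.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

M. Simchowitz, K. Jamieson, J. W. Suchow, and T. L. Griffiths. Adaptive sampling for convex regression. arXiv:1808.04523, 2018.

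G. van Ryzin and J. McGill. Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels. *Management Science*, 46(6):760–775, 2000.

Y. Wang, B. Chen, and D. Simchi-Levi. Multimodal dynamic pricing. *Management Science*, 67(10), 2021.
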